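# The Exact Error Exponent of One-Versus-Rest Quantum Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot coding bounds for quantum channels lead to the problem of distinguishing one operator from a sum of others. On many copies, the error need not decay at the rate of the worst pair, and its true rate has been unknown. We determine it for arbitrary compact families of positive semi-definite matrices on both sides. The answer is a single-copy quantity: the height of a mountain pass of $|\operatorname{Tr} g|$ in the polynomial hull of an explicit set of $d\times d$ matrices $g$. For finite families, and for positive definite ones, the exponent exists as a limit. For other compact families, we obtain the best exponent valid for all large blocklengths.

We also obtain the following, in finite dimension.
(i) The complete trade-off between the two error exponents of composite i.i.d. hypothesis testing.
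(ii) For positive definite families, an identification, up to polynomial factors, of fractional powers of mixtures of tensor powers with mixtures of tensor powers of matrix Szegő means.
(iii) For full-rank alternatives, a single-copy formula for the composite Stein exponent, with a strong converse.
(iv) An achievable rate for the integral pretty-good measurement built from wrong, full-rank states.

The formulas are variational and are not closed forms in general.

## 1. Introduction

Cheng [1] showed that the pretty-good measurement turns decoding into a test of the transmitted state against the rest. The resulting bounds use the noncommutative minimal $A\wedge B=\frac12(A+B-|A-B|)$, whose trace is the least error of distinguishing $A$ from $B$. With one sender, the rest is a single tensor power, and the quantum Chernoff theorem [2, 3] applies:
$$
\lim_{n\to\infty}\operatorname{Tr}[A^{\otimes n}\wedge B^{\otimes n}]^{1/n}=\inf_{0<s<1}\operatorname{Tr}[A^{1-s}B^s].
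$$
With several senders, the rest is a sum, and one needs the exponential rate of
$$
\operatorname{Tr}\Big[\Big(\sum\nolimits_i A_i^{\otimes n}\Big)\wedge\Big(\sum\nolimits_j B_j^{\otimes n}\Big)\Big]. \tag{1}
$$
This is also the basic problem of composite hypothesis testing, where an unknown i.i.d. source must be assigned to one of two families.

For a single $A$, Audenaert and Mosonyi [4, Conjecture 4.2] and Qi, Wang, and Wilde [5, Conjecture 18] predicted that the worst pair determines the rate. Their question appears among the open problems in [1]. The worst-pair rule is in fact false [7]. What remained were multi-copy expressions [6, 7] and single-copy bounds [4, 7, 8].

Why does a sum of two terms cause such difficulty? The classical proof uses $(x+y)^s\le x^s+y^s$. For tensor powers of matrices, this inequality can fail by an exponential factor. The sum then behaves as if it contained further hypotheses, and all of them must be identified.

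We identify them through complex analysis. Given families $\mathcal A,\mathcal B$ of positive semi-definite $d\times d$ matrices, put
$$
K_{\mathcal A}=\{A^{1/2}u: A\in\mathcal A,\ \|u\|_2\le1\},\qquad
K_{\mathcal B}=\{uB^{1/2}: B\in\mathcal B,\ \|u\|_2\le1\}. \tag{2}
$$
Let $\widehat K$ be the polynomial hull of their union, and regard $|\operatorname{Tr}g|$ as the altitude of a matrix $g$. Theorem 1 says:

*The error decays like $\mathfrak m^{2n}$, where $\mathfrak m$ is the greatest altitude that can be maintained while crossing from $K_{\mathcal A}$ to $K_{\mathcal B}$ inside $\widehat K$.*

The reason is that a good test is equivalent to a polynomial that is close to $(\operatorname{Tr}g)^n$ on $K_{\mathcal A}$ and close to zero on $K_{\mathcal B}$. These two prescriptions can be glued together wherever the hull dips to a low altitude. A high route between the two sets prevents the gluing.

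The table lists the results and their assumptions. All families are compact.

| Quantity | Value | Assumption |
|---|---|---|
| Symmetric exponent, as a lower limit | $-2\log\mathfrak m(\mathcal A,\mathcal B)$ | none |
| Symmetric exponent, as a limit | the same | finite, or positive definite, families |
| Achievable exponent pairs $(a,b)$ | $\mathfrak m(\mathrm e^a\mathcal A,\mathrm e^b\mathcal B)\le1$ | none |
| Stein exponent | $\min_{\rho\in\mathcal A,\,S\in\mathcal B^\sharp}D(\rho\Vert S)$ | full-rank alternatives |

Here $\mathcal B^\sharp$ is a set of $d\times d$ matrices obtained from $\mathcal B$ by spectral factorization.

Section 2 collects the tools. Section 3 proves the main theorem and compares it with earlier work. Section 4 gives the applications, and Section 5 lists open problems. Appendix A proves the operator inequality used in Section 4.

## 2. The Szegő Mean and Its Properties

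Let $\mathbb M$ be the Hilbert space of complex $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}[X^\dagger Y]$ and closed unit ball $\mathbb B$. We normalize Lebesgue measure on $\mathbb M$ so that $\mathbb B$ has volume one. Write
$$
\ell(g)=\operatorname{Tr}g,\qquad D_n=\binom{n+d^2}{d^2},\qquad \|f\|_K=\sup_K|f|.
$$
Every homogeneous polynomial of degree $n$ on $\mathbb M$ equals $\langle Z,g^{\otimes n}\rangle$ for a unique permutation-invariant operator $Z$. Schur's lemma and the integral of one monomial give, for such $Z$,
$$
\int_{\mathbb B}|\langle Z,u^{\otimes n}\rangle|^2\,\mathrm du=\|Z\|_2^2/D_n. \tag{3}
$$

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. Integrals over $\mathbb T$ use the uniform probability measure. A *weight* is a measurable matrix function $W$ on $\mathbb T$ with $c\mathbb 1\le W\le C\mathbb 1$ for some $c,C>0$.

By the Wiener–Masani theorem [13], $W=FF^\dagger$ almost everywhere, where $F$ and $F^{-1}$ are bounded and holomorphic on $\mathbb D$. The *Szegő mean* of $W$ is
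$$
\mathsf G(W)=F(0)F(0)^\dagger .
$$
In time-series analysis, this is the one-step prediction error matrix of the spectral density $W$.

**Fact 1** (Properties of the Szegő mean).

1. (Extremal property.) Every bounded holomorphic vector function $f$ satisfies
$$
\log\|\mathsf G(W)^{-1/2}f(0)\|\le\int_{\mathbb T}\log\|W^{-1/2}f\| .
$$
Equality is attained for each prescribed $f(0)$. The same holds for matrix functions and the Hilbert–Schmidt norm.
2. (Monotonicity.) If $W\le W'$, then $\mathsf G(W)\le\mathsf G(W')$.
3. (Multiplicativity.) $\mathsf G(W\otimes W')=\mathsf G(W)\otimes\mathsf G(W')$.
4. (Commuting values.) If the values of $W$ commute, then $\mathsf G(W)=\exp\int\log W$.

*Proof.* For (1), the function $\log\|F^{-1}f\|$ is subharmonic, and it is constant when $f=Fv$. This also shows that $\mathsf G(W)$ does not depend on the factorization, and it implies (2). For (3), use $F\otimes F'$. For (4), diagonalize and use scalar outer functions. ∎

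The *polynomial hull* of a compact set $K\subset\mathbb C^k$ is
$$
\widehat K=\{g:|P(g)|\le\|P\|_K\text{ for every holomorphic polynomial }P\}.
$$
We use the following published results. "Psh" abbreviates plurisubharmonic.

**Fact 2** (Several complex variables).

1. (Hulls [14, §§2.7, 4.3].) Every neighborhood of $\widehat K$ contains a pseudoconvex open neighborhood. Every function holomorphic near $\widehat K$ is a uniform limit of polynomials on $\widehat K$. A psh function on $\mathbb C^k$ has the same supremum on $K$ and on $\widehat K$.
2. (First Cousin problem [14, §5.5].) Let $U_0,U_1$ be open, with pseudoconvex union. Every holomorphic function on $U_0\cap U_1$ equals $h_0+h_1$, with $h_j$ holomorphic on $U_j$.
3. (Poletsky [15].) Let $\varphi$ be upper semicontinuous on a domain $U\subset\mathbb C^k$. Define its *disc envelope* by $v(x)=\inf_f\int_{\mathbb T}\varphi\circ f$, where $f:\overline{\mathbb D}\to U$ is holomorphic near $\overline{\mathbb D}$ and $f(0)=x$. Then $v\le\varphi$, and $v$ is psh or identically $-\infty$.
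4. (Ohsawa–Takegoshi, with Błocki's constant [16].) Let $\Omega\subset\mathbb D\times\mathbb C^k$ be a bounded pseudoconvex domain with fiber $\Omega_0$ over $0$. Every square-integrable holomorphic $f$ on $\Omega_0$ has a holomorphic extension $\tilde f$ to $\Omega$ with $\int_\Omega|\tilde f|^2\le\pi\int_{\Omega_0}|f|^2$.

We also need to turn an arbitrary matrix into a test. The next lemma is an operator form of the harmonic-mean estimate of Cheng and Liu [10].

**Lemma 1.** *For every square matrix $X$, there is $0\le T\le\mathbb 1$ with*
$$
T\le2X^\dagger X,\qquad \mathbb 1-T\le2(\mathbb 1-X)(\mathbb 1-X)^\dagger .
$$

*Proof.* By approximation and compactness, we may assume that $Y=\mathbb 1-X$ is invertible. Put $C=Y^{-1}X=XY^{-1}$ and
$$
T=C^\dagger(\mathbb 1+CC^\dagger)^{-1}C=\mathbb 1-(\mathbb 1+C^\dagger C)^{-1}.
$$
Then
$$
T=X^\dagger(XX^\dagger+YY^\dagger)^{-1}X,\qquad
\mathbb 1-T=Y(X^\dagger X+Y^\dagger Y)^{-1}Y^\dagger .
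$$
Since $X+Y=\mathbb 1$, the parallelogram identity shows that both inverted operators are at least $\mathbb 1/2$. ∎

## 3. Main Result: The Exact Exponent of the Noncommutative Minimal

Throughout, $\mathcal A$ and $\mathcal B$ are nonempty compact sets of positive semi-definite $d\times d$ matrices. Their traces are arbitrary, so coding rates can be absorbed into them.

**Definition 1** (Composite discrimination error).
$$
e_n(\mathcal A,\mathcal B)=\min_{0\le T\le\mathbb 1}\Big\{\max_{A\in\mathcal A}\operatorname{Tr}[A^{\otimes n}(\mathbb 1-T)]+\max_{B\in\mathcal B}\operatorname{Tr}[B^{\otimes n}T]\Big\}.
$$

For finite families, the Holevo–Helstrom theorem places (1) between $e_n$ and $\max\{|\mathcal A|,|\mathcal B|\}\,e_n$.

**Definition 2** (Pass height). Let $K=K_{\mathcal A}\cup K_{\mathcal B}$, with the sets in (2). Define
$$
\mathfrak m(\mathcal A,\mathcal B)=\sup_\Gamma\ \min_{g\in\Gamma}|\operatorname{Tr}g|,
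$$
where $\Gamma$ ranges over the compact connected subsets of $\widehat K$ that meet both $K_{\mathcal A}$ and $K_{\mathcal B}$. The set $\Gamma=\{0\}$ always qualifies.

**Theorem 1** (Exact composite error exponent). *For all such $\mathcal A$ and $\mathcal B$,*
$$
\limsup_{n\to\infty}e_n(\mathcal A,\mathcal B)^{1/n}=\mathfrak m(\mathcal A,\mathcal B)^2 .
$$
*The limit exists if both families are finite, or if all their members are positive definite.*

*Proof.* **Step 1: Tests and polynomials.** Define
$$
a_n=\min_P\max\{\|\ell^n-P\|_{K_{\mathcal A}},\ \|P\|_{K_{\mathcal B}}\},
$$
where $P$ is homogeneous of degree $n$. Let $P_n$ be a minimizer. We claim that
$$
a_n^2\le e_n\le4D_na_n^2. \tag{4}
$$
If $P(g)=\langle X,g^{\otimes n}\rangle$, then
$$
(\ell^n-P)(A^{1/2}u)=\big\langle(A^{1/2})^{\otimes n}(\mathbb 1-X),u^{\otimes n}\big\rangle,\qquad
P(uB^{1/2})=\big\langle X(B^{1/2})^{\otimes n},u^{\otimes n}\big\rangle .
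$$
Take $X$ to be an optimal test. The Cauchy–Schwarz inequality, together with $X^2\le X$ and $(\mathbb 1-X)^2\le\mathbb 1-X$, gives $a_n^2\le e_n$.

Conversely, let $X$ be the permutation-invariant operator representing $P_n$. By (3), for all $A$ and $B$,
$$
\|(A^{1/2})^{\otimes n}(\mathbb 1-X)\|_2^2\le D_na_n^2,\qquad
\|X(B^{1/2})^{\otimes n}\|_2^2\le D_na_n^2 .
$$
Lemma 1 now gives the other half of (4). Since $D_n$ grows polynomially, it remains to study $a_n$.

**Step 2: Achievability.** Fix $r>\mathfrak m$. No connected subset of the compact set $Z=\widehat K\cap\{|\ell|\ge r\}$ meets both $K_{\mathcal A}$ and $K_{\mathcal B}$. In a compact metric space, each component is the intersection of its clopen neighborhoods. Hence $Z$ splits into disjoint compact sets
$$
Z_0\supset Z\cap K_{\mathcal A},\qquad Z_1\supset Z\cap K_{\mathcal B}.
$$
Choose disjoint open sets $O_j\supset Z_j$. By Fact 2(1), there is a pseudoconvex open set $U$ with
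$$
\widehat K\subset U\subset O_0\cup O_1\cup\{|\ell|<r\}.
$$
Put $U_j=U\cap(O_j\cup\{|\ell|<r\})$. These two sets cover $U$. Moreover, $K_{\mathcal A}\subset U_0$, $K_{\mathcal B}\subset U_1$, and $|\ell|<r$ on $U_0\cap U_1$.

By Fact 2(2), the map $(h_0,h_1)\mapsto h_0+h_1$ is a continuous surjection between Fréchet spaces of holomorphic functions. It is therefore open. The functions $(\ell/r)^n$ are uniformly bounded on $U_0\cap U_1$, so we can write $\ell^n=h_0+h_1$ there, with
$$
\|h_0\|_{K_{\mathcal A}}+\|h_1\|_{K_{\mathcal B}}\le Cr^n
$$
and $C$ independent of $n$.

The function equal to $\ell^n-h_0$ on $U_0$ and to $h_1$ on $U_1$ is holomorphic on $U$. Approximate it within $r^n$ on $\widehat K$ by a polynomial $Q$. Take the homogeneous part $P(g)=\int_{\mathbb T}\zeta^{-n}Q(\zeta g)$. Both sets in (2) are invariant under multiplication by phases, so this averaging preserves the estimates. Thus $a_n\le(C+1)r^n$, and $\limsup a_n^{1/n}\le\mathfrak m$.

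**Step 3: Converse for arbitrary families.** Let $r>\limsup a_n^{1/n}$. Put $P_0=0$ and $\Delta_n=P_n-\ell P_{n-1}$. On $K_{\mathcal B}$, both terms are $O(r^n)$. On $K_{\mathcal A}$, the same bound follows from
$$
\Delta_n=(P_n-\ell^n)-\ell(P_{n-1}-\ell^{n-1}).
$$
Hence $|\Delta_n|\le Cr^n$ on $K$, and therefore on $\widehat K$. The series
$$
\chi=\sum_{n\ge1}\Delta_n\ell^{-n}=\lim_{n\to\infty}P_n/\ell^n
$$
defines a continuous function on $\widehat K\cap\{|\ell|>r\}$. Within this set, it equals $1$ on $K_{\mathcal A}$ and $0$ on $K_{\mathcal B}$.

We show that it takes no other values. We have $\chi^2-\chi=\sum_jH_j\ell^{-j}$, where
$$
H_j=\sum_{i=1}^{j-1}\Delta_i\Delta_{j-i}-\Delta_j,\qquad \|H_j\|_{\widehat K}\le C'jr^j .
$$
Fix $s>r$ and consider the polynomial $Q_n=\sum_{j\le n}H_j\ell^{n-j}$. On $K\cap\{|\ell|\le s\}$, it is $O(s^n)$. On $K\cap\{|\ell|>s\}$ we have $\chi^2=\chi$, so $Q_n=-\sum_{j>n}H_j\ell^{n-j}$, which is again $O(s^n)$.

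Consequently $Q_n=O(s^n)$ on $\widehat K$. Dividing by $\ell^n$ and letting $n\to\infty$ gives $\chi^2=\chi$ wherever $|\ell|>s$. Since $s>r$ was arbitrary, no connected subset of $\widehat K\cap\{|\ell|>r\}$ meets both $K_{\mathcal A}$ and $K_{\mathcal B}$. Thus $\mathfrak m\le r$, which proves the formula.

**Step 4: Existence of the limit.** The set $K$ is the union of the ellipsoids $A^{1/2}\mathbb B$ and $\mathbb BB^{1/2}$. Under either additional assumption, these ellipsoids have finitely many distinct linear spans. There is also $c>0$ such that each ellipsoid contains the ball of radius $c$ in its span.

For $g\in\widehat K$, let $K(g)$ be the union of the ellipsoids whose span contains $g$. Then
$$
|Q(g)|\le\|Q\|_{K(g)}\quad\text{for every polynomial }Q. \tag{5}
$$
To see this, choose a product $\Lambda$ of linear forms that vanishes on the other spans but not at $g$. Apply the definition of $\widehat K$ to $\Lambda Q^k$, take $k$-th roots, and let $k\to\infty$.

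Take $\Gamma$ as in Definition 2, with $|\ell|\ge r>0$ on $\Gamma$, and fix $\delta\in(0,1)$. Every $g\in\Gamma$ has a relative neighborhood whose points $g'$ satisfy three conditions:

- $\|g-g'\|_2\le c\delta$;
- every span containing $g'$ also contains $g$;
- $|\ell|\ge(1-\delta)r$ on the segment from $g'$ to $g$.

For such a pair, $h=g-g'$ belongs to $\delta E$ for every ellipsoid $E$ making up $K(g')$. Consider the homogeneous polynomial
$$
V=\ell\,\partial_hP_n-n\,\ell(h)P_n=\ell^{n+1}\,\partial_h(P_n/\ell^n).
$$
It is unchanged when $P_n$ is replaced by $P_n-\ell^n$. On each such $E$, one of these two polynomials is bounded by $a_n$. For $x\in E$ and $|z|=1/n$, we have $x+zh\in(1+1/n)E$. Cauchy's estimate therefore gives $\|V\|_E\le Cna_n$.

For $s\in[0,1]$, the polynomial $x\mapsto V(x+sh)$ is then bounded by $Cn(1+\delta)^na_n$ on $K(g')$. By (5), this bound holds at $x=g'$. Integrating along the segment shows that the values of $P_n/\ell^n$ at $g$ and $g'$ differ by at most
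$$
C'na_n\Big(\frac{1+\delta}{(1-\delta)r}\Big)^n. \tag{6}
$$

Since $\Gamma$ is connected, a finite chain of such pairs joins a point of $K_{\mathcal A}$ to a point of $K_{\mathcal B}$. The chain does not depend on $n$. At its two ends, $P_n/\ell^n$ is within $a_nr^{-n}$ of $1$ and of $0$, respectively. Hence (6) is bounded below by a positive constant.

Letting $\delta\to0$ and $r\to\mathfrak m$ gives $\liminf a_n^{1/n}\ge\mathfrak m$. If $\mathfrak m=0$, this inequality is trivial. ∎

Definition 2 describes the hull from outside, through polynomials of every degree. For positive definite families, it can be built from inside using matrices of size $d^2$.

Let $L_A:g\mapsto Ag$ and $R_B:g\mapsto gB$ act on $\mathbb M$. For a positive operator $G$ on $\mathbb M$, let $E(G)=G^{1/2}\mathbb B$. Denote by $\mathcal S$ the set of Szegő means of weights with values in
$$
\mathcal W=\{L_A:A\in\mathcal A\}\cup\{R_B:B\in\mathcal B\}.
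$$

**Proposition 1** (The pass height in terms of Szegő means). *If all members of $\mathcal A$ and $\mathcal B$ are positive definite, then $\widehat K$ is the closure of $\bigcup_{G\in\mathcal S}E(G)$, and*
$$
\mathfrak m=\sup\ \min_{1\le i\le k}\ \max\{|\operatorname{Tr}g|:g\in E(G_{i-1})\cap E(G_i)\}. \tag{7}
$$
*The supremum is over finite chains $G_0,\dots,G_k$ in $\mathcal S$ that start at some $L_A$ and end at some $R_B$.*

*Proof.* Let $W=FF^\dagger$ take values in $\mathcal W$, and let $u\in\mathbb B$. The boundary values of $Fu$ lie in $K$, so the maximum principle gives $F(0)u\in\widehat K$. Thus $E(\mathsf G(W))\subset\widehat K$.

Conversely, let $v$ be the disc envelope of
$$
\varphi(g)=\min_{G\in\mathcal W}\log\|G^{-1/2}g\|_2 .
$$
By Fact 2, $v\le0$ on $K$ and hence on $\widehat K$. Also $v(\lambda g)=v(g)+\log\lambda$ for $\lambda>0$. If $0<\lambda<1$, every point of $\lambda\widehat K$ is therefore the center of a disc $f$ with $\int\varphi\circ f<0$.

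Choose measurably a minimizer $W(\zeta)$ in the definition of $\varphi(f(\zeta))$. Fact 1(1) puts $f(0)$ in the interior of $E(\mathsf G(W))$. This proves the first claim.

These interiors cover $\lambda\Gamma$ for every admissible $\Gamma$. Connectedness gives a finite chain of them whose consecutive intersections meet $\lambda\Gamma$, starting and ending as required. Letting $\lambda\to1$ proves "$\le$" in (7).

For "$\ge$", choose the maximizers $g_i$ in (7) with nonnegative trace. The segment from $g_i$ to $g_{i+1}$ lies in $E(G_i)$. These segments form an admissible $\Gamma$, whose lowest point is a vertex. ∎

**Remark 1.** For a single positive definite pair, $L_A$ and $R_B$ commute. Then $\mathcal S$ consists of the operators $G_s=L_A^{1-s}R_B^s$, and the maximum of $|\ell|^2$ on $E(G_s)$ is $\operatorname{Tr}[A^{1-s}B^s]$. By Hölder's inequality, the intersection of two of these ellipsoids lies in every intermediate one. Thus (7) reduces to the quantum Chernoff bound.

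**Remark 2.** Suppose that a weight takes the value $W_1$ on a set of measure $s$ and the value $W_0$ elsewhere. A congruence and Fact 1(4) show that its Szegő mean is the Kubo–Ando mean
$$
W_0^{1/2}(W_0^{-1/2}W_1W_0^{-1/2})^sW_0^{1/2}.
$$
The geometric means behind the counterexamples in [7] are therefore the two-valued case of the construction.

### 3.1. Comparison to Existing Results

Audenaert and Mosonyi [4] bounded the one-versus-rest exponent between the worst-pair value and half of it. Berta, Brandão, and Hirche [6] expressed the composite Stein exponent through a regularized relative entropy and showed that the regularization cannot simply be dropped. Mosonyi, Szilágyi, and Weiner [7] disproved the worst-pair rule with only two alternatives.

Geometric means were developed further by Bunth and Vrana [9] and by Frenkel, Mosonyi, Vrana, and Weiner [8]. The latter show that, for two states per hypothesis, Kubo–Ando means are optimal within their method of comparison with auxiliary operators. That method gives bounds. To our knowledge, Theorem 1 is the first general exact formula, and the first proof that the exponent of (1) always exists.

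A different problem asks the receiver to identify the individual hypothesis. There the worst-pair rule is correct [11], and it has dimension-free one-shot forms [10, 12]. Those results do not determine (1), in which confusion within a family is free.

Several ideas in our proofs have earlier sources. Step 1 rests on the Nussbaum–Szkoła bound [3] and its converse [10]. Steps 2 and 3 follow the pattern of Bernstein–Walsh–Siciak approximation theory [17], and Step 4 uses a classical Wronskian device. Theorem 2 below is related to interpolation of norms by analytic discs [18] and to the quantization of geodesics in Kähler geometry [19], where $L^2$ extension is a standard tool.

## 4. Applications in Quantum Information Theory

### 4.1. The Trade-Off Between the Two Error Exponents

Let $\mathcal A$ and $\mathcal B$ be compact sets of states. Call $(a,b)$ *achievable* if some sequence of tests has worst-case type-I error at most $\mathrm e^{-na+o(n)}$ and worst-case type-II error at most $\mathrm e^{-nb+o(n)}$.

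**Proposition 2** (Composite Hoeffding region). *The pair $(a,b)$ is achievable if and only if $\mathfrak m(\mathrm e^a\mathcal A,\mathrm e^b\mathcal B)\le1$.*

*Proof.* Achievability means exactly that $e_n(\mathrm e^a\mathcal A,\mathrm e^b\mathcal B)\le\mathrm e^{o(n)}$. Apply Theorem 1. ∎

Theorem 1 also evaluates the multiple-access bound of [1] for i.i.d. inputs and positive rates $R_1,R_2$. The exponent of that bound is exactly $-2\log\mathfrak m(\mathcal A,\mathcal B)$, where $\mathcal A=\{\rho_{\mathsf{XYC}}\}$ and
$$
\mathcal B=\big\{\mathrm e^{R_1}\rho_{\mathsf X}\otimes\rho_{\mathsf{YC}},\ \ \mathrm e^{R_2}\rho_{\mathsf Y}\otimes\rho_{\mathsf{XC}},\ \ \mathrm e^{R_1+R_2}\rho_{\mathsf X}\otimes\rho_{\mathsf Y}\otimes\rho_{\mathsf C}\big\}.
$$

### 4.2. Powers of Mixtures of Tensor Powers

We next give a replacement for the inequality $(x+y)^s\le x^s+y^s$. For the rest of Section 4, let $\mathcal B$ be compact, with
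$$
\lambda\mathbb 1\le B\le\kappa\lambda\mathbb 1\quad\text{for all }B\in\mathcal B
$$
and some $\lambda>0$. Write $\mathcal B_n=\operatorname{conv}\{B^{\otimes n}:B\in\mathcal B\}$.

**Definition 3** (Power of a family). For $\theta\in(0,1]$, let $\mathcal B^{[\theta]}$ be the closure of the set of means
$$
\mathsf G\big(B(\cdot)^{t(\cdot)}\big),
$$
where $B:\mathbb T\to\mathcal B$ and $t:\mathbb T\to[0,1]$ are measurable and $\int t=\theta$. Let $\mathcal B^\sharp$ be the closure of $\{G^{1/\theta}:\theta\in(0,1],\ G\in\mathcal B^{[\theta]}\}$.

By Fact 1, $\mathcal B^\sharp$ contains $\mathcal B$ and obeys the same spectral bounds.

**Theorem 2** (Powers of mixtures). *Let $c_n=\kappa^{d^2+2}n^2D_n$.*

*(a) There is $N_n\in\mathcal B_n$ such that $G^{\otimes n}\le(D_nN_n)^\theta$ for all $\theta\in(0,1]$ and all $G\in\mathcal B^{[\theta]}$.*

*(b) For every $N\in\mathcal B_n$ and $\theta\in(0,1]$, there is a probability measure $\nu$ on $\mathcal B^{[\theta]}$ with*
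$$
N^\theta\le c_n\int G^{\otimes n}\,\mathrm d\nu(G).
$$

The proof is in Appendix A. If $\mathcal A$ is also positive definite and $\alpha\in(0,1)$, it follows at once that
$$
\log\max_{M\in\mathcal A_n,\,N\in\mathcal B_n}\operatorname{Tr}[M^\alpha N^{1-\alpha}]
=n\log\max_{G\in\mathcal A^{[\alpha]},\,H\in\mathcal B^{[1-\alpha]}}\operatorname{Tr}[GH]+O(\log n).
$$
The regularized Petz–Rényi divergence thus has a single-copy formula, and its $n$-copy approximation has error $O(n^{-1}\log n)$.

### 4.3. The Composite Stein Exponent

Let $\beta_n(\varepsilon)$ be the least worst-case type-II error among tests whose worst-case type-I error is at most $\varepsilon$.

**Theorem 3** (Single-copy composite Stein lemma). *Let $\mathcal A$ be a compact set of states and $\mathcal B$ a compact set of full-rank states. For every $\varepsilon\in(0,1)$,*
$$
\lim_{n\to\infty}-\frac1n\log\beta_n(\varepsilon)=\min_{\rho\in\mathcal A,\ S\in\mathcal B^\sharp}D(\rho\|S).
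$$

*Proof.* Let $N_n$ be as in Theorem 2(a). Denote the Petz–Rényi divergence by $\bar D_\alpha(\rho\|S)=\frac1{\alpha-1}\log\operatorname{Tr}[\rho^\alpha S^{1-\alpha}]$.

For the converse, take $\rho\in\mathcal A$, $S=G^{1/\theta}$ with $G\in\mathcal B^{[\theta]}$, and $0<s\le\theta$. Operator monotonicity gives $N_n^{-s}\le D_n^s(S^{-s})^{\otimes n}$. Data processing at order $1+s\le2$ [20], applied to an optimal test, yields
$$
(1-\varepsilon)^{1+s}\beta_n(\varepsilon)^{-s}\le D_n^s\operatorname{Tr}[\rho^{1+s}S^{-s}]^n .
$$
The upper limit is therefore at most $\bar D_{1+s}(\rho\|S)$. Let $s\to0$ and optimize over $\rho$ and $S$.

For achievability, let $r$ be below the stated minimum. By Dini's theorem, there are $\theta\in(0,1)$ and $\eta>0$ such that $\bar D_{1-\theta}(\rho\|S)\ge r+\eta$ on $\mathcal A\times\mathcal B^\sharp$. The inequality $\operatorname{Tr}[A\wedge B]\le\operatorname{Tr}[A^{1-\theta}B^\theta]$ of [2] and Theorem 2(b) give
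$$
\operatorname{Tr}[\rho^{\otimes n}\wedge\mathrm e^{nr}N_n]\le c_n\mathrm e^{-n\theta\eta}\qquad(\rho\in\mathcal A).
$$
Let $T_\rho$ be the corresponding optimal projection.

We combine these tests in a standard way. Choose an $n^{-2}$-net of $\mathcal A$ in trace norm, of polynomial size. Let $T$ project onto the eigenvalues at least $1/n$ of $\sum_\rho T_\rho$, with the sum taken over the net. Then $\|(\mathbb 1-T)T_\rho\|_\infty\le n^{-1/2}$, so at each net point
$$
\sqrt{\operatorname{Tr}[\rho^{\otimes n}(\mathbb 1-T)]}\le n^{-1/2}+\sqrt{c_n\mathrm e^{-n\theta\eta}} .
$$
Passing to an arbitrary $\rho\in\mathcal A$ adds at most $1/n$ to the type-I error. Finally, $T\le n\sum_\rho T_\rho$ and $\sigma^{\otimes n}\le D_nN_n$ for $\sigma\in\mathcal B$. The type-II error is thus at most $n^{O(1)}\mathrm e^{-nr}$. ∎

Theorem 2 also controls the speed of the regularization. For any state $\rho$, put $\Phi(\rho)=\max_{S\in\mathcal B^\sharp}\operatorname{Tr}[\rho\log S]$. Then
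$$
n\Phi(\rho)-\log D_n\le\max_{N\in\mathcal B_n}\operatorname{Tr}[\rho^{\otimes n}\log N]\le n\Phi(\rho)+O\big(\sqrt{n\log n}\big). \tag{8}
$$
The lower bound follows by taking logarithms in part (a). For the upper bound, Jensen's inequality, part (b), and Hoeffding's lemma give
$$
\operatorname{Tr}[\rho^{\otimes n}\log N]\le\frac1\theta\log\operatorname{Tr}[\rho^{\otimes n}N^\theta]
\le\frac{\log c_n}\theta+n\Phi(\rho)+\frac{n\theta(\log\kappa)^2}8 .
$$
Now take $\theta=\sqrt{n^{-1}\log n}$. The members of $\mathcal B$ need not be normalized in (8).

**Remark 3** (An explicit example). Let $\rho=\operatorname{diag}(p,1-p)$ with $p>\frac12$. Let the alternatives be the qubit states
$$
\sigma_\zeta=\begin{pmatrix}a&\bar\zeta c\\ \zeta c&1-a\end{pmatrix},\qquad\zeta\in\mathbb T,
$$
with $c>0$ and determinant $q>0$. The lower triangular Cholesky factor of $\sigma_\zeta$ extends holomorphically and invertibly to the disc. Hence $S_0=\operatorname{diag}(a,q/a)$ belongs to $\mathcal B^\sharp$.

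Every $G\in\mathcal B^{[\theta]}$ has determinant $q^\theta$. Subharmonicity, applied to the first row of $F$, also gives $\langle0|G|0\rangle\le a^\theta$. Therefore every $S\in\mathcal B^\sharp$ satisfies
$$
\operatorname{Tr}[\rho\log S]\le(2p-1)\log a+(1-p)\log q,
$$
with equality at $S_0$. The Stein exponent is $D(\rho\|S_0)$, strictly below every $D(\rho\|\sigma_\zeta)$. This value is the rate function that Keyl found for state estimation [21].

### 4.4. Decoding with the Wrong States

Let $x\mapsto\rho^x$ be a classical-quantum channel with a finite alphabet, and let $p$ be an input distribution of full support. Suppose the receiver believes that the outputs are full-rank states $\omega^x$. It uses the integral pretty-good measurement [22, 23]
$$
\Pi_m=\int_0^\infty(\Sigma+s)^{-1}\omega^{x^n(m)}(\Sigma+s)^{-1}\,\mathrm ds,\qquad\Sigma=\sum_m\omega^{x^n(m)} .
$$
Let $\rho$ and $\omega$ be the true and assumed joint states on $\mathsf{XB}$, and put $\sigma=\omega_{\mathsf X}\otimes\omega_{\mathsf B}$.

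For a measurable set $J\subset\mathbb T$ and a measurable $t:\mathbb T\to[0,1]$, let $W_{J,t}$ equal $\sigma^t$ on $J$ and $\omega^t$ elsewhere. Define
$$
R^*=\inf_{J,t:\ \int_Jt>0}\ \frac{\big(\int t\big)\operatorname{Tr}[\rho\log\omega]-\operatorname{Tr}[\rho\log\mathsf G(W_{J,t})]}{\int_Jt}.
$$

**Proposition 3** (A mismatched achievable rate). *For $0<R<R^*$, there are code sizes at least $\mathrm e^{nR}$ for which this decoder, averaged over i.i.d. codebooks drawn from $p$, has error $O(\sqrt{n^{-1}\log n})$.*

*Proof.* For independent random codewords $x_0,x_1,\dots$ of length $n$, put
$$
f(M)=\mathbb E\operatorname{Tr}\Big[\rho^{x_0}\Big(\log\sum_{j=0}^M\omega^{x_j}-\log\omega^{x_0}\Big)\Big].
$$
This function is nonnegative and nondecreasing.

Consider the family $\{\omega,\mathrm e^{R^*}\sigma\}$. The scalar factor multiplies $\mathsf G(W_{J,t})$ by $\exp(R^*\int_Jt)$, so the definition of $R^*$ gives $\Phi(\rho)=\operatorname{Tr}[\rho\log\omega]$. For $M\le\mathrm e^{nR^*}$, operator concavity of the logarithm and (8) yield
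$$
f(M)\le\operatorname{Tr}\big[\rho^{\otimes n}\big(\log(\omega^{\otimes n}+M\sigma^{\otimes n})-\log\omega^{\otimes n}\big)\big]=O\big(\sqrt{n\log n}\big).
$$

With $2M$ competing codewords, the average error is twice the probability of decoding to one of the last $M$. The operator $\Pi_m$ is the derivative of the logarithm at $\Sigma$ in the direction of the $m$-th state. Concavity therefore bounds the error by $2[f(2M)-f(M)]$.

Sum this bound over the powers of two with $\mathrm e^{nR}\le M\le\frac12\mathrm e^{nR^*}$. The sum telescopes and has order $n$ terms, so one term has the claimed size. ∎

If the $\omega^x$ commute, Fact 1(4) gives $R^*=\operatorname{Tr}[\rho(\log\omega-\log\sigma)]$. This is the classical generalized mutual information at parameter one. We do not prove a converse to Proposition 3.

## 5. Conclusions

The worst-pair rule fails in quantum discrimination because a polynomial bound on two families of matrices extends to their polynomial hull. In finite dimension, this is the only obstruction: the hull determines the entire region of error exponents. For positive definite families, matrix Szegő means describe the hull and give single-copy expressions for the regularized Petz–Rényi and Stein quantities.

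Several questions remain.

- Can the weights in (7) be restricted to a bounded number of arcs? Even for two qubit alternatives, such a bound would be a step toward a closed form.
- What is the subexponential factor in Theorem 1?
- Does the formula extend to trace-class operators? Our proof loses the dimension-dependent factor $D_n$.
- What is the exact random-coding rate of a mismatched pretty-good measurement?

## Appendix A. Proof of Theorem 2

**Part (a).** The compact convex set $\mathcal B_n$ consists of permutation-invariant Hermitian operators, so its dimension is at most $D_n-1$. Let $N_n$ be its centroid. The Minkowski–Radon inequality for centroids gives
$$
N_n-\frac{Y-N_n}{D_n-1}\in\mathcal B_n\qquad(Y\in\mathcal B_n).
$$
Since this operator is positive, $Y\le D_nN_n$.

For a weight $W=B(\cdot)^{t(\cdot)}$ as in Definition 3, operator monotonicity gives $W^{\otimes n}\le(D_nN_n)^{t(\cdot)}$. By Fact 1,
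$$
\mathsf G(W)^{\otimes n}=\mathsf G(W^{\otimes n})\le(D_nN_n)^\theta .
$$
The inequality passes to the closure.

**Part (b).** The case $\theta=1$ is immediate. Let $\theta<1$, and rescale so that $\mathbb 1\le B\le\kappa\mathbb 1$. By the minimax theorem, it suffices to prove
$$
\operatorname{Tr}[\tau N^\theta]\le c_n\max_{G\in\mathcal B^{[\theta]}}\operatorname{Tr}[\tau G^{\otimes n}] \tag{9}
$$
for every state $\tau$. Symmetrizing $\tau$ changes neither side, so assume that it is permutation invariant.

*The domain.* Let $t:\mathbb D\to(0,1)$ be the harmonic extension of the indicator of an arc of measure $\theta$. On $\mathbb D\times\mathbb M$, put
$$
\varphi(w,g)=\min_{B\in\mathcal B}\log\|B^{-t(w)/2}g\|_2 .
$$
Let $v$ be its disc envelope. For $z\in\mathbb C\setminus\{0\}$,
$$
v(w,zg)=v(w,g)+\log|z|,\qquad v(w,g)\ge\log\|g\|_2-\tfrac12\log\kappa .
$$
The inequality holds because its right side is a psh minorant of $\varphi$. By Fact 2(3), $\Omega=\{v<0\}$ is a bounded pseudoconvex domain. Each fiber $\Omega_w$ is balanced, lies in $\sqrt\kappa\,\mathbb B$, and contains the interior of $B^{t(w)/2}\mathbb B$ for every $B\in\mathcal B$.

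Let $g\in\Omega_0$. There is a disc $(w(\zeta),f(\zeta))$ centered at $(0,g)$ on whose boundary $\varphi$ has negative mean. Harmonicity gives $\int t(w(\zeta))=\theta$. Choose measurably a minimizing $B(\zeta)$, and put
$$
G=\mathsf G\big(B(\zeta)^{t(w(\zeta))}\big)\in\mathcal B^{[\theta]} .
$$
Fact 1(1) gives $\|G^{-1/2}g\|_2<1$. By Cauchy–Schwarz, the polynomial $P(g)=\operatorname{Tr}[\tau^{1/2}g^{\otimes n}]$ satisfies $|P(g)|^2\le\operatorname{Tr}[\tau G^{\otimes n}]$. Since $\Omega_0$ has volume at most $\kappa^{d^2}$,
$$
\int_{\Omega_0}|P|^2\le\kappa^{d^2}\max_{G\in\mathcal B^{[\theta]}}\operatorname{Tr}[\tau G^{\otimes n}]. \tag{10}
$$

*The extension.* Extend $P$ to $\Omega$ by Fact 2(4), and retain the part homogeneous of degree $n$ in $g$. This is an average over phases, so it does not increase the norm. We obtain
$$
\tilde P(w,g)=\operatorname{Tr}[X(w)g^{\otimes n}],\qquad\int_\Omega|\tilde P|^2\le\pi\int_{\Omega_0}|P|^2, \tag{11}
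$$
where $X(w)$ is holomorphic and permutation invariant, and $X(0)=\tau^{1/2}$.

Abbreviate $t=t(w)$. The map $u\mapsto B^{t/2}u$ has Jacobian at least one. Hence (3) gives, for every $B\in\mathcal B$,
$$
D_n\int_{\Omega_w}|\tilde P|^2\ge\operatorname{Tr}[X(w)(B^t)^{\otimes n}X(w)^\dagger].
$$
We have both $(B^t)^{\otimes n}\ge\mathbb 1\ge\kappa^{-nt}N^t$ and $(B^t)^{\otimes n}\ge\kappa^{-n(1-t)}B^{\otimes n}$. Average over the mixture defining $N$, and use $N\ge N^t$. This yields
$$
D_n\int_{\Omega_w}|\tilde P|^2\ge\kappa^{-n\min\{t,1-t\}}\operatorname{Tr}[X(w)N^tX(w)^\dagger]. \tag{12}
$$

*Circles near the boundary.* The Fourier coefficients $b_j$ of the indicator of the arc satisfy $\sum_j|b_j|^2=\theta$ and $|b_j|\le1/(\pi|j|)$ for $j\ne0$. On the circle $|w|=r$, Parseval's identity gives
$$
\int t(1-t)=\sum_{j\ne0}(1-r^{2|j|})|b_j|^2\le\frac2{\pi^2}\sum_{j\ge1}\frac{\sqrt{2j(1-r)}}{j^2}\le\sqrt{1-r}.
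$$
Since $\min\{t,1-t\}\le2t(1-t)$, the mean of $n\min\{t,1-t\}$ on this circle is at most $2$ when $r\ge1-n^{-2}$.

For a positive scalar weight $q$ and a holomorphic function $h$, Jensen's inequality and subharmonicity give
$$
\int q|h|^2\ge\exp\Big(\int\log q\Big)|h(0)|^2
$$
on each such circle. Apply this to every matrix entry of $X(w)$ in an eigenbasis of $N$. Since $t$ has mean $\theta$, the circular mean of the right side of (12) is at least $\kappa^{-2}\operatorname{Tr}[\tau N^\theta]$.

The annulus $1-n^{-2}\le|w|<1$ has area at least $\pi n^{-2}$. Therefore
$$
\int_\Omega|\tilde P|^2\ge\frac{\pi}{n^2\kappa^2D_n}\operatorname{Tr}[\tau N^\theta].
$$
Together with (10) and (11), this proves (9). ∎
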